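\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Solitaire Hanabi is NP-complete, Even with One Card in Hand:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In the single-player, perfect-information model of the card game Hanabi, a player goes once through a known deck and must play the values $1$ to $n$ in order in every color, storing at most $h$ cards at a time. Each card occurs at most $r$ times, and the number of colors is unbounded. Baffier et al.\ proved that deciding whether she can win is NP-complete when $h\geq 2$ and $r\geq 2$, and when $h=1$ and $r\geq 3$.

We give a short, self-contained proof of this theorem, by a reduction from {\sc 3-SAT} that needs one type of gadget and one lemma. The reduction works for every fixed $h\geq 1$ and $r\geq 2$ and uses only $n=4$ values. In particular, it also settles the case $h=1$, $r=2$, which Baffier et al.\ left open.
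\end{abstract}

\section{Introduction}

A hardness proof for a game tells us that no efficient method for perfect play is to be expected. A short hardness proof can also tell us which of the rules is responsible. Many puzzles and games have been classified by their computational complexity; see the book of Hearn and Demaine~\cite{HD}.

This paper concerns Hanabi, a cooperative card game by Antoine Bauza. Baffier, Chiu, Diez, Korman, Mitsou, van Renssen, Roeloffzen and Uno~\cite{hanabi} showed that its generalization to large decks is NP-complete even for a lone player from whom nothing is hidden. We give a simpler proof of their theorem. It rests on one observation: if the cards of a color arrive in the order $2,1,3,2,4,3$, then the player must store one of them, but she can choose among three separate occasions for doing so. Such a color is already a clause gadget.

\subsection{Rules of the Game}
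The commercial deck has five colors, each with ten cards of values $1,1,1,2,2,3,3,4,4,5$. The players try together to lay down the values $1$ to $5$ of every color in that order. Everyone holds a few cards, which are visible only to the others. A turn is spent on playing a card, discarding one, or giving a hint, and a card that leaves a hand is replaced from the deck. The full rules can be found in the appendix of~\cite{hanabi}.

\subsection{Related Work}
The only earlier proof of the theorem that we know of is the original one~\cite[Theorem~5.1]{hanabi}. It reduces from {\sc 3-SAT} and records the truth value of a variable in which of two colors is ahead of the other. Every clause gadget must then advance all these colors while preserving their leads. This calls for an invariant on the heights of the piles, gadgets that empty the hand, and four lemmas. The case $h=1$ is treated with a modified clause gadget that uses a third copy of some cards. A further modification, starting from formulas with a bounded number of occurrences per variable, makes the number of values constant. In our reduction each clause has a color of its own, whose cards lie inside the gadgets of its variables. Thus no truth value has to be carried along the deck.

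We keep two ideas from~\cite{hanabi}: a stored card is viewed as an interval of time, as in their algorithm for decks without repeated cards, and surplus places in the hand are blocked by dummy cards, as in their hand reduction gadget.

Our lemma turns the game into the task of selecting one interval from each of several groups. This is the interval selection problem of scheduling theory, which goes back to Nakajima and Hakimi~\cite{NH}; see also~\cite{Keil,Spieksma}. The way we encode a formula in it, with a two-way choice for each variable and a three-way choice for each clause, is standard. It follows the textbook reduction to {\sc Vertex Cover}~\cite{GJ}, and similar encodings are known for interval selection (see, e.g.,~\cite[Section~5]{BMNW}). Our contribution is the realization of these choices with at most two copies of each card. The only result that the proof takes from the literature is that {\sc 3-SAT}, with exactly three distinct literals per clause, is NP-complete~\cite{GJ}.

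\subsection{Model and Definitions}
We work in the model of~\cite{hanabi}. A card is a pair $(a,k)$, where $a\in\{1,\ldots,n\}$ is its \emph{value} and $k$ is one of $c$ \emph{colors}. A deck is a sequence $\sigma$ of $N$ cards, known to the player, in which no card occurs more than $r$ times. We call $r$ the \emph{multiplicity}.

The player starts with an empty hand. In turn $t$ she draws the $t$-th card of $\sigma$ and either \emph{discards} it for good, \emph{stores} it in her hand, or \emph{plays} it. If she plays it, she may go on to play stored cards in the same turn. A card $(a,k)$ may be played only when the values played so far in color $k$ are exactly $1,\ldots,a-1$. A play sequence is \emph{winning} if it plays all $n$ values in all $c$ colors.

The {\sc Hanabi} problem asks whether $\sigma$ has a winning play sequence in which the hand never contains more than $h$ cards, where $h$ is the \emph{hand size}. Within a turn the hand only grows or only shrinks, so it is enough to check this limit at the end of each turn.

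\subsection{Results and Organization}
In Section~\ref{sec_hard} we prove that {\sc Hanabi} is NP-complete for every fixed $h\geq 1$ and $r\geq 2$, even if $n=4$. This includes all cases of~\cite[Theorem~5.1]{hanabi}, as well as the case $h=1$, $r=2$ left open there. Table~\ref{tab_results} compares the two reductions. In Section~\ref{sec_mod} we explain how to pad our decks, for instance so that each color has the same ten cards as in the commercial game.

\begin{table}[htb]
\centering
\begin{tabular}{|c||c|c|c|c|c|} \hline
Reduction & Hand size & Multiplicity & Values & Colors & Cards \\ \hline
Baffier et al.~\cite{hanabi} & $2$ & $2$ & $6m+2$ & $2v+1$ & $\Theta(vm)$ \\
Section~\ref{sec_hard} & $1$ & $2$ & $4$ & $v+m$ & $5v+6m$ \\ \hline
\end{tabular}
\caption{The basic form of each reduction, for a formula with $v$ variables and $m$ clauses.}
\label{tab_results}
\end{table}

\section{NP-Hardness (Four Values, Two Appearances)}\label{sec_hard}
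The goal of this section is the following statement.

\begin{theorem}\label{theo_main}
For every fixed $h\geq 1$ and $r\geq 2$, {\sc Hanabi} is NP-complete, even when restricted to decks with $n=4$ values.
\end{theorem}

The reduction is from {\sc 3-SAT} and has one color for each variable and one for each clause. Every color will need a place in the hand during one of a few time windows, which the player selects. By selecting a window for a variable she declares one of its two literals false. By selecting a window for a clause she names one of its three literals. Two such windows will collide exactly when a clause names a literal that was declared false.
\medskip

\noindent\textbf{Staircase gadget.}
We call a color a \emph{staircase} if the values of its cards, read in the order of the deck, form one of the sequences
\[
[2\;1]\;3\;4, \qquad\qquad [2\;1]\;[3\;2]\;4, \qquad\qquad [2\;1]\;[3\;2]\;[4\;3].
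\]
Cards of other colors may appear anywhere in between. The $a$-th bracket consists of an \emph{opening card} of value $a+1$, drawn in some turn $p$, and a \emph{closing card} of value $a$, drawn in some turn $q>p$. The set of turns $\{p,\ldots,q-1\}$ is \emph{window $a$} of the color.

\begin{lemma}\label{lem_windows}
A deck in which every color is a staircase can be won with hand size $h$ if and only if one can select one window of each color so that no turn lies in more than $h$ selected windows.
\end{lemma}
\begin{proof}
Fix a winning play sequence with hand size $h$, and consider any color. The opening card of its last window is the only copy of its value, so it is played at some point. Select the first window whose opening card is played at some point, say window $a$. The closing card of this window is the copy of value $a$ that gets played: if $a=1$ there is no other copy, and if $a>1$ the only other copy is the opening card of window $a-1$. Since $a+1$ cannot be played before $a$, the opening card of window $a$ is in the hand at the end of every turn of that window. Different colors give different cards, so no turn lies in more than $h$ of the windows selected in this way.

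Conversely, suppose that such a selection is given. In a color whose selected window is $a$, discard the opening cards of the earlier windows and the closing cards of the later ones. What remains of the color is the sequence $1,2,3,4$ with $a$ and $a+1$ exchanged. Store $a+1$ and play it immediately after $a$, and play the other three cards as they are drawn. This completes the color, using one place in the hand at the end of each turn of the selected window and none at the end of any other turn. Doing so in all colors wins with hand size $h$.
\end{proof}

\noindent\textbf{The deck.}
Take a formula with variables $x_1,\ldots,x_v$ and clauses $W_1,\ldots,W_m$, each having three distinct literals. We use the same symbols for the corresponding colors. Sort the literals of each clause according to the order $x_1,\lnot x_1,\ldots,x_v,\lnot x_v$. If $\ell$ is the $a$-th literal of $W_j$, we represent this occurrence of $\ell$ by the two consecutive cards
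\[
(a+1,W_j),\;(a,W_j).
\]
Let $L(\ell)$ be the concatenation of these pairs over all occurrences of $\ell$, in any order. For each variable, let
\[
V_i \;=\; (2,x_i),\;L(x_i),\;(1,x_i),\quad (3,x_i),\;L(\lnot x_i),\;(2,x_i),\quad (4,x_i).
\]
The deck for hand size $1$ is $\sigma_1=V_1,\ldots,V_v$ (see Figure~\ref{fig_example}). For each further place in the hand we wrap the deck in a new dummy color:
\[
\sigma_{h+1} \;=\; (2,d_h),\;\sigma_h,\;(1,d_h),\;(3,d_h),\;(4,d_h).
\]

\begin{figure}[htb]
\centering
\begin{tabular}{cl|ccccccccc}
      & value  & 2 & 2 & 1 & 2 & 1 & 1 & 3 & 2 & 4 \\
$V_1$ & color  & $x_1$ & $W_1$ & $W_1$ & $W_2$ & $W_2$ & $x_1$ & $x_1$ & $x_1$ & $x_1$ \\
      & action & D & S & P & D & P & P & S & P & P \\ \hline
      & value  & 2 & 3 & 2 & 1 & 3 & 3 & 2 & 2 & 4 \\
$V_2$ & color  & $x_2$ & $W_2$ & $W_2$ & $x_2$ & $x_2$ & $W_1$ & $W_1$ & $x_2$ & $x_2$ \\
      & action & D & S & P & P & S & P & D & P & P \\ \hline
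      & value  & 2 & 4 & 3 & 1 & 3 & 4 & 3 & 2 & 4 \\
$V_3$ & color  & $x_3$ & $W_1$ & $W_1$ & $x_3$ & $x_3$ & $W_2$ & $W_2$ & $x_3$ & $x_3$ \\
      & action & D & P & D & P & S & P & D & P & P
\end{tabular}
\caption{The entire deck $\sigma_1$ for the example formula of~\cite{hanabi}, with $W_1=(x_1\lor\lnot x_2\lor x_3)$ and $W_2=(x_1\lor x_2\lor\lnot x_3)$. The actions (Discard, Store, Play) win with hand size $1$, each stored card being played right after its predecessor. Here all variables are true, $W_1$ names $x_1$, and $W_2$ names $x_2$.}
\label{fig_example}
\end{figure}

\begin{theorem}\label{theo_equiv}
For every $h\geq 1$, the deck $\sigma_h$ can be won with hand size $h$ if and only if the formula is satisfiable.
\end{theorem}
\begin{proof}
Every color of $\sigma_h$ is a staircase. A dummy color has one window. Color $x_i$ has two, which we call $F(x_i)$ and $F(\lnot x_i)$, where $F(\ell)$ is the one surrounding $L(\ell)$. Since the literals of $W_j$ are sorted, its cards appear as $[2\;1]\,[3\;2]\,[4\;3]$, giving one window $T_j(\ell)$ for each literal $\ell$ of $W_j$.

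The $h-1$ dummy windows must all be selected, and each of them contains every variable window and every clause window. By Lemma~\ref{lem_windows}, the deck can therefore be won if and only if we can select pairwise disjoint windows, one for each variable and one for each clause. Now, the variable windows are pairwise disjoint, the clause windows are pairwise disjoint, and $T_j(\ell)\subseteq F(\ell)$. So the only restriction is that $T_j(\ell)$ and $F(\ell)$ are never both selected.

Selecting one window for each variable is the same as choosing a truth assignment, where $\ell$ is false exactly when $F(\ell)$ is selected. Given this choice, a window can be selected for $W_j$ if and only if $W_j$ has a true literal. Hence a selection exists if and only if some assignment satisfies all clauses.
\end{proof}

The deck $\sigma_h$ has $5v+6m+4(h-1)$ cards, uses four values, contains no card more than twice, and can be built in polynomial time. Thus {\sc Hanabi} is NP-hard for all fixed $h\geq 1$ and $r\geq 2$. It belongs to NP because a play sequence consists of $O(N)$ actions and can be checked by simulation. This proves Theorem~\ref{theo_main}.

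\subsection{Modifications to the reduction}\label{sec_mod}
Two kinds of padding let us prescribe the composition of the deck. In both we may assume that a stored card is played as soon as it becomes playable, and that a card which is never played is discarded when drawn.

\paragraph{Exact multiplicity}
We have treated $r$ as an upper bound. To have exactly $r\geq 2$ copies of every card, replace one occurrence of each card by a run of consecutive copies of suitable length. At most one card of a run is ever played, and the others are discarded, so the run behaves like the single card and the answer is unchanged.

\paragraph{More values}
For any fixed $n>4$, append the values $5,\ldots,n$ of each color in increasing order. These cards do not help to play the values $1$ to $4$, and once those have been played the new cards need no storage. Again the answer is unchanged.

In $\sigma_h$ the values $1$ and $4$ occur once per color, and the values $2$ and $3$ at most twice. Combining the two paddings, we conclude that for every fixed $h\geq 1$ the problem remains NP-complete when each color consists of exactly the cards $1,1,1,2,2,3,3,4,4,5$, the number of colors being unbounded.

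\section{Conclusions}
The hardness of solitaire Hanabi can be traced to a single kind of decision: each color needs the hand once, and the player must decide when. This gives NP-completeness for all fixed $h\geq 1$ and $r\geq 2$. The problem can be solved in linear time for $r=1$~\cite[Lemma~2.1]{hanabi}, and for $h=0$ it suffices to play every card that is playable when drawn. The complexity is therefore known for every fixed pair $(h,r)$.

Like the original reduction, ours uses an unbounded number of colors. It does not address the question, raised in~\cite{hanabi}, of whether the problem is NP-hard for a constant number of colors when the hand size is part of the input.

\begin{thebibliography}{9}

\bibitem{hanabi}
J.-F. Baffier, M.-K. Chiu, Y. Diez, M. Korman, V. Mitsou, A. van Renssen, M. Roeloffzen, and Y. Uno.
Hanabi is NP-hard, even for cheaters who look at their cards.
\emph{Theoretical Computer Science}, 675:43--55, 2017.
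Preliminary version, with ``NP-complete'' in the title, in \emph{FUN 2016}, LIPIcs 49, 4:1--4:17.
Statement numbers refer to arXiv:1603.01911.

\bibitem{BMNW}
R. van Bevern, M. Mnich, R. Niedermeier, and M. Weller.
Interval scheduling and colorful independent sets.
\emph{Journal of Scheduling}, 18(5):449--469, 2015. arXiv:1402.0851.

\bibitem{GJ}
M. R. Garey and D. S. Johnson.
\emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}.
W. H. Freeman, 1979.

\bibitem{HD}
R. A. Hearn and E. D. Demaine.
\emph{Games, Puzzles, and Computation}.
A K Peters, 2009.

\bibitem{Keil}
J. M. Keil.
On the complexity of scheduling tasks with discrete starting times.
\emph{Operations Research Letters}, 12(5):293--295, 1992.

\bibitem{NH}
K. Nakajima and S. L. Hakimi.
Complexity results for scheduling tasks with discrete starting times.
\emph{Journal of Algorithms}, 3(4):344--361, 1982.

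\bibitem{Spieksma}
F. C. R. Spieksma.
On the approximability of an interval scheduling problem.
\emph{Journal of Scheduling}, 2(5):215--227, 1999.

\end{thebibliography}

\end{document}
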